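# Why Full Rank Drives Gradient Descent to Zero Loss: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang (2019, Theorem 2) asserts that gradient descent trains a large neural network to a global minimum of zero loss, as in convex optimization, whenever the *disparity matrix* has full rank at every iterate. Read literally, this is false, and we give two counterexamples. We prove the whole conclusion under the assumptions that the original argument uses: the steps are admissible, the Fourier truncation error is absent, and the rank survives in the limit. The proof is one two-sided estimate of the path length, and it needs convexity only in one variable. It yields both convergence of the weights and the $O(1/k)$ rate of convex optimization, for every differentiable convex loss that vanishes exactly at the label. The same estimate covers minibatch training in any order.

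## 1 Introduction

Training a neural network is a non-convex problem, yet gradient methods routinely fit the data exactly. Jiang (2019) explained this by passing to the Fourier coefficients of the network function, in which the objective is convex. His argument has three stages: the gradient tends to zero, full rank transfers stationarity to the coefficients, and convexity turns stationarity into optimality.

Rigorous results of this type mostly rest on gradient inequalities. For the square loss, a well-conditioned Jacobian gives the inequality of Polyak (1963) and hence linear convergence (Oymak and Soltanolkotabi, 2019; Liu et al., 2022; Chen and Muñoz Ewald, 2023). Terjék and González-Sánchez (2022) extend this to smooth losses satisfying Polyak's inequality. These are the shortest proofs we know, but they exclude losses such as $(y-y')^4$, which Jiang allows. For general convex losses, Scaman et al. (2022) bound the loss values, as do Fatkhullin et al. (2024) for invertible parameterizations. Buskulic et al. (2024) analyze gradient descent assuming that the loss satisfies a Kurdyka–Łojasiewicz (KL) inequality, which a convex function of several variables need not do (Bolte et al., 2010). To obtain Jiang's whole conclusion along these lines, one would construct a KL desingularizing function for the sum of the losses (cf. Wang and Wang, 2021), run the KL convergence argument (Attouch et al., 2013), and solve a recurrence for the rate (Nesterov, 2004).

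In this paper, one observation replaces those three steps. Each gradient step can be charged to an interval on the output axis of the worst-fitted sample, and no part of an axis is charged twice. The path therefore has finite length. Since steps cannot be short while the loss is large, the rate follows too. Bounding length by the decrease of the objective is an idea of Łojasiewicz (1963), and its relation to gaps between level sets is developed by Bolte et al. (2010). The simplification here is to measure those gaps on the $T$ output axes, where they simply add up. For the square loss alone, we claim no improvement on Polyak's argument.

## 2 Problem Formulation

The training samples are $(\mathbf x_t,y_t)\in[0,1]^K\times\mathbb R$ for $t=1,\dots,T$. Write $l_t(u)=l(y_t,u)$ for the loss of predicting $u$ on sample $t$. Our condition on the loss is Jiang's, together with the differentiability needed to take gradients.

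**(A1)** Each $l_t:\mathbb R\to\mathbb R$ is convex and differentiable, with $l_t(y_t)=0$ and $l_t(u)>0$ for $u\ne y_t$.

### 2.1 The Literal Space

A network $f_{\mathbf w}$ has weights $\mathbf w\in\mathbb R^M$ and outputs $z_t(\mathbf w)=f_{\mathbf w}(\mathbf x_t)$. Define the objective, the slopes and the total slope by

$$
Q(\mathbf w)=\sum_{t=1}^T l_t(z_t),\qquad r_t=l_t'(z_t),\qquad s(\mathbf w)=\sum_{t=1}^T|r_t| .
$$

Throughout, $C$ is a closed convex set containing the iterates, for instance $\mathbb R^M$.

### 2.2 The Canonical Space

Let $e_1=1,e_2,\dots,e_N$ be an orthonormal basis of the real trigonometric polynomials on $[0,1]^K$ with frequencies $|k_j|\le N_j$. The canonical coordinates of the network are $\theta_n(\mathbf w)=\int f_{\mathbf w}e_n$. The disparity matrix and its least singular value are

$$
\mathbf H(\mathbf w)=\Big[\frac{\partial\theta_n}{\partial w_m}\Big]_{M\times N},\qquad
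\sigma(\mathbf w)=\min_{\|\mathbf v\|=1}\|\mathbf H(\mathbf w)\mathbf v\| .
$$

Thus $\sigma(\mathbf w)>0$ exactly when $M\ge N$ and $\mathbf H(\mathbf w)$ has full rank. Jiang's complex basis differs from ours by a unitary matrix and gives the same $\sigma$.

### 2.3 Linking the Two Spaces

Let $\mathbf E=[e_n(\mathbf x_t)]_{T\times N}$. Jiang discards the truncation error and takes the canonical space large enough to fit the data. We record this as an assumption.

**(A2)** On a neighbourhood of $C$, the map $\boldsymbol\theta$ is continuously differentiable and $\mathbf z(\mathbf w)=\mathbf E\boldsymbol\theta(\mathbf w)$. The label vector $\mathbf y$ lies in the range of $\mathbf E$.

Given the first sentence, the second is necessary for zero loss. It holds for all labels if the inputs are distinct modulo $\mathbb Z^K$ and $2N_j+1\ge T$ for every $j$; when $K=1$, this inequality is Jiang's $N\ge T$. To see this, fix $t$, and for each $t'\neq t$ choose a coordinate $j(t')$ in which $\mathbf x_{t'}$ and $\mathbf x_t$ differ modulo 1. The function

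$$
e^{-2\pi i\sum_jN_jx_j}\prod_{t'\ne t}\big(e^{2\pi i x_{j(t')}}-e^{2\pi i x_{t',j(t')}}\big)
$$

has admissible frequencies and, among the inputs, is nonzero exactly at $\mathbf x_t$. Normalizing it and taking the real part puts the $t$-th unit vector in the range of $\mathbf E$.

Our proofs apply to *any* map $\boldsymbol\theta$ and matrix $\mathbf E$ satisfying (A2). In particular, every continuously differentiable network satisfies (A2) with $\boldsymbol\theta=\mathbf z$ and $\mathbf E=\mathbf I$. The theorems below therefore also hold with no assumption about truncation if $\mathbf H$ is replaced by the Jacobian $[\partial z_t/\partial w_m]_{M\times T}$.

## 3 Main Results

### 3.1 Slopes in the Canonical Space

Assume (A1) and (A2). The tangent to $l_t$ at $z_t$ lies below $l_t(y_t)=0$, so

$$
l_t(z_t)\le r_t\,(z_t-y_t).\tag{1}
$$

Together with $l_t'(y_t)=0$, this shows that $r_t$ and $z_t-y_t$ have the same sign in $\{-,0,+\}$.

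**Lemma 1.** *There is $A>0$, depending only on $\mathbf E$, such that $\sigma(\mathbf w)\,s(\mathbf w)\le A\,\|\nabla Q(\mathbf w)\|$ on $C$.*

**Proof:** The chain rule gives $\nabla Q=\mathbf H\mathbf E^{\top}\mathbf r$, so it suffices to show $s\le A\|\mathbf E^\top\mathbf r\|$. For each of the finitely many sign patterns in the range of $\mathbf E$, fix $\mathbf v$ such that $\mathbf E\mathbf v$ has that pattern and its nonzero entries have modulus at least 1. Let $A>0$ bound the norms of these vectors $\mathbf v$. The pattern of $\mathbf r$ is that of $\mathbf z-\mathbf y$, which lies in the range of $\mathbf E$. For the corresponding $\mathbf v$, we get $s\le\langle\mathbf r,\mathbf E\mathbf v\rangle\le A\|\mathbf E^\top\mathbf r\|$. $\blacksquare$

If the rows of $\mathbf E$ are independent, as Jiang supposes, then $\mathbf E^\top$ is injective and the first sentence of the proof is enough. The sign argument, which is in the spirit of Stewart (1989), also covers dependent rows.

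### 3.2 Path Length in the Literal Space

For a sequence $\mathbf w^{(k)}$ in $C$, let $Q_k,\mathbf g_k,s_k,\sigma_k$ denote the values of $Q,\nabla Q,s,\sigma$ at $\mathbf w^{(k)}$. Put $c=\min_{t,\pm}l_t(y_t\pm1)>0$ and $D=\max\{1,Q_0/c\}$. Convexity gives $l_t(u)\ge c|u-y_t|$ whenever $|u-y_t|\ge1$. Hence

$$
l_t(u)\le Q_0\quad\Longrightarrow\quad|u-y_t|\le D.\tag{2}
$$

The next lemma is the core of the paper.

**Lemma 2.** *Suppose that $h_k>0$ and*

$$
Q_k-Q_{k+1}\ge\tfrac12h_k\|\mathbf g_k\|^2\qquad(k=0,1,\dots).\tag{3}
$$

*Then, for every $n$,*

$$
\frac{Q_n}{AD}\sum_{k<n}h_k\sigma_k^2\;\le\;\sum_{k<n}\sigma_kh_k\|\mathbf g_k\|\;\le\;4AT^2D.\tag{4}
$$

**Proof:** By (3), $Q_k$ is nonincreasing. For $k<n$, (1) and (2) give $Q_n\le Q_k\le Ds_k$, so $\sigma_kQ_n\le AD\|\mathbf g_k\|$ by Lemma 1. Multiplying by $h_k\sigma_k$ and summing proves the left inequality.

For the right inequality, let

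$$
I_{t,k}=\{u\in\mathbb R:\;Q_{k+1}<T\,l_t(u)\le Q_k\}.
$$

For fixed $t$ these sets are disjoint, and by (2) they lie in $[y_t-D,y_t+D]$. Their lengths therefore satisfy $\sum_{t,k}|I_{t,k}|\le2TD$.

At step $k$, let $t$ be a sample of largest loss. As $u$ moves from $y_t$ to $z_t(\mathbf w^{(k)})$, the convex function $l_t$ climbs from $0$ to at least $Q_k/T$, with slope of modulus at most $|r_t|\le s_k$. Hence $Q_k-Q_{k+1}\le Ts_k|I_{t,k}|$. By (3) and Lemma 1,

$$
\tfrac12\sigma_kh_k\|\mathbf g_k\|^2\le T\sigma_ks_k|I_{t,k}|\le AT\|\mathbf g_k\|\,|I_{t,k}| .
$$

Thus $\sigma_kh_k\|\mathbf g_k\|\le2AT|I_{t,k}|$, trivially so if $\mathbf g_k=0$. Now sum over $k$. $\blacksquare$

The update displayed and analyzed by Jiang is

$$
\mathbf w^{(k+1)}=\mathbf w^{(k)}-h_k\nabla Q(\mathbf w^{(k)}).\tag{5}
$$

His proof invokes a Lipschitz condition and small steps to reach a stationary point. The usual precise form of this requirement is as follows.

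**(A3)** $\nabla Q$ is $\beta$-Lipschitz on $C$, $\;0<h_k\le1/\beta$, and $\sum_kh_k=\infty$.

The divergence of $\sum_k h_k$ is needed even for $Q(w)=w^2/2$.

**Theorem 1.** *Assume (A1)–(A3). Along (5), the loss is nonincreasing and*

$$
Q_n\sum_{k<n}h_k\sigma_k^2\le(2ATD)^2.\tag{6}
$$

*Suppose also that the disparity matrix maintains full rank in either of these senses:*

*(a) $\inf_k\sigma_k>0$;*

*(b) $\mathbf H$ has rank $N$ at some accumulation point of the iterates.*

*Then $\mathbf w^{(k)}$ converges to a global minimum of zero loss, and $Q_n=O\big(1/\sum_{k<n}h_k\big)$.*

**Proof:** Integrating $\nabla Q$ along a segment in $C$ gives the standard bound

$$
Q(\mathbf w+\mathbf d)\le Q(\mathbf w)+\langle\nabla Q(\mathbf w),\mathbf d\rangle+\tfrac\beta2\|\mathbf d\|^2.\tag{7}
$$

Taking $\mathbf d=-h_k\mathbf g_k$ yields (3), and hence (4) and (6).

Step $k$ has length $h_k\|\mathbf g_k\|$. In case (a), the path therefore has finite length by (4), so it converges. Inequality (6) gives the rate and shows that the limit has zero loss.

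In case (b), choose a ball of radius $\rho$ about the accumulation point on which $\sigma$ is bounded away from zero. By (4), the steps starting in this ball have finite total length. Choose an iterate within $\rho/2$ of the centre, so late that the remaining such steps have total length below $\rho/2$. By induction, the sequence never leaves the ball again, so case (a) applies to its tail. $\blacksquare$

Monotone decrease at the rate $O(1/\sum_{k<n}h_k)$, which is $O(1/n)$ for constant steps, is the classical guarantee for smooth convex minimization (Nesterov, 2004). This gives a precise form to Jiang's second claim, that the loss trajectory resembles that of a convex problem.

Jiang writes (5) inside a loop over minibatches, so we also treat true minibatch gradients. Let $q_t(\mathbf w)=l_t(z_t(\mathbf w))$.

> **Algorithm 1.** In each epoch, partition the samples into minibatches in any way. For each minibatch $B$, in any order, replace $\mathbf w$ by $\mathbf w-h\sum_{t\in B}\nabla q_t(\mathbf w)$, where $h$ is the current step size.

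**Theorem 2.** *Assume (A1) and (A2). Let $\nabla q_t$ be $\beta_t$-Lipschitz on $C$, with $\beta=\sum_t\beta_t>0$. Suppose that $\sigma(\mathbf w)\ge\sigma_*>0$ and $\max_t\|\nabla z_t(\mathbf w)\|\le G$ at the start of every epoch, and put $\kappa=\max\{1,GA/\sigma_*\}$. Let the step sizes in epoch $j$ lie in $[(1-\frac1{4\kappa})\eta_j,\ \eta_j]$, where $0<\eta_j\le\frac1{8\kappa\beta}$ and $\sum_j\eta_j=\infty$.*

*Then every run of Algorithm 1 converges to a global minimum of zero loss. The loss after $n$ epochs is nonincreasing in $n$ and is $O(1/\sum_{j<n}\eta_j)$.*

**Proof:** Consider an epoch with starting point $\mathbf w$, gradient $\mathbf g=\nabla Q(\mathbf w)$, step parameter $\eta$ and path length $P$. By Lemma 1,

$$
\sum_t\|\nabla q_t(\mathbf w)\|\le Gs(\mathbf w)\le\kappa\|\mathbf g\|.
$$

Say that sample $t$ is processed at the point $\mathbf u_t$ with step size $a_t\eta$. Since $\|\mathbf u_t-\mathbf w\|\le P$, we have $P\le\eta(\kappa\|\mathbf g\|+\beta P)$, and so $P\le2\kappa\eta\|\mathbf g\|$. The epoch ends at $\mathbf w-\eta\mathbf d$, where $\mathbf d=\sum_ta_t\nabla q_t(\mathbf u_t)$ satisfies

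$$
\|\mathbf d-\mathbf g\|\le\beta P+\tfrac1{4\kappa}\,\kappa\|\mathbf g\|\le\tfrac12\|\mathbf g\| .
$$

By (7) and $\eta\beta\le1$,

$$
Q(\mathbf w)-Q(\mathbf w-\eta\mathbf d)\ge\tfrac\eta2\big(\|\mathbf g\|^2-\|\mathbf d-\mathbf g\|^2\big)\ge\tfrac38\eta\|\mathbf g\|^2 .
$$

So the starting points of the epochs satisfy (3) with $h_j=\frac34\eta_j$. Lemma 2 gives the rate and $\sum_j\eta_j\|\mathbf g_j\|<\infty$. Since $P\le2\kappa\eta\|\mathbf g\|$, the whole path has finite length, and its limit has zero loss. $\blacksquare$

### 3.3 When is full rank at every iterate not enough?

Theorem 1 asks that the truncation be exact and that the rank survive in the limit. Neither requirement can be dropped, even when zero loss is attainable. Both examples have $K=1$ and $l(y,u)=\frac12(y-u)^2$.

#### 3.3.1 Rank lost in the limit

Take $T=N=2N_1+1$, inputs $x_t=(t-1)/N$ and labels $y_t=-1$. For any $M\ge N$, put $m=M-N+1$. With the activation $\phi(b)=b-\tanh b$ and weights $\mathbf w=(\mathbf b,\mathbf v)$, let

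$$
f_{\mathbf w}(x)=\sum_{j=1}^m\phi(b_j)+\sum_{n=2}^Nv_ne_n(x).
$$

There is no truncation error, and $\boldsymbol\theta=(\sum_j\phi(b_j),\mathbf v)$ ranges over all of $\mathbb R^N$. Hence (A2) holds and zero loss is attainable. Averaging over the inputs integrates trigonometric polynomials of degree below $N$ exactly, so

$$
Q=\frac N2\Big[\Big(1+\sum_j\phi(b_j)\Big)^2+\|\mathbf v\|^2\Big],\qquad
\frac{\partial Q}{\partial b_j}=N\Big(1+\sum_i\phi(b_i)\Big)\tanh^2b_j .
$$

The Hessian is bounded on $C=[0,1]^m\times\mathbb R^{N-1}$, so $\nabla Q$ has a Lipschitz constant $\beta$ there. Since $\partial Q/\partial b_j$ vanishes at $b_j=0$, we have $0<\partial Q/\partial b_j\le\beta b_j$ for $\mathbf b\in(0,1)^m$.

Start with $\mathbf b\in(0,1)^m$ and use any steps $0<h_k<1/\beta$. By induction, $\mathbf b$ stays in $(0,1)^m$. There $\phi'(b_j)>0$, so $\mathbf H$ has rank $N$ at every iterate. But also $\phi(b_j)>0$, so $Q_k>N/2$ for all $k$.

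This locates a gap in the original proof. It uses full rank at a limiting stationary point, whereas the hypothesis gives full rank only at the iterates.

#### 3.3.2 Rank that the samples do not see

Fix any canonical space with $N\ge T$. Take distinct inputs in $(0,\frac12)$, labels not all zero, and a ReLU network

$$
f_{\mathbf w}(x)=\sum_{j=1}^ma_j(u_jx-b_j)_+,\qquad m\ge N .
$$

Zero loss is attainable: placing one kink just to the left of each input gives an invertible triangular system for the $a_j$.

The coefficient vectors of the functions $(x-b)_+$, for $b\in(\frac12,1)$, span $\mathbb R^N$. Indeed, suppose a trigonometric polynomial $p$ satisfies $\int_b^1(x-b)p(x)\,dx=0$ for all such $b$. Differentiating twice shows that $p$ vanishes on $(\frac12,1)$, so $p=0$.

When $u_j=1$, these vectors are the rows of $\mathbf H$ belonging to the weights $a_j$. We can therefore choose distinct $b_j\in(\frac12,1)$ so that $\mathbf H$ has rank $N$. Taking the $a_j$ small makes $\|f_{\mathbf w}\|_{L^2}$, and hence the $L^2$ truncation error, as small as desired.

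On a neighbourhood of these weights, the rank is still $N$ and every neuron is inactive at every training input. So $Q$ is a positive constant there, and gradient descent never moves, although $\inf_k\sigma_k>0$. A small $L^2$ error is thus no substitute for (A2). For such networks, the rank condition should be placed on the Jacobian, as in Section 2.3.

Both failures occur on open sets of initial weights. They therefore have positive probability under any initialization with a positive density.

## 4 Final Remarks

Jiang's theorem cannot be proved with only its printed hypothesis. Once the assumptions used in its proof are made explicit, all of its conclusions follow from (4): the upper bound makes the weights converge, and comparison with the lower bound makes the loss decay at the convex rate. Inequality (6) gives slightly more, since the loss tends to zero whenever $\sum_kh_k\sigma_k^2=\infty$, even if the disparity matrix slowly degenerates. Whether a given architecture and initialization keep $\sigma_k$ this large is a separate question, which we have not addressed.

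## References

H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Transactions of the AMS*, 362, 2010. arXiv:0802.0826.

N. Buskulic, J. Fadili and Y. Quéau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395, 2024.

T. Chen and P. Muñoz Ewald. On non-approximability of zero loss global $\mathcal L^2$ minimizers by gradient descent in deep learning. arXiv:2311.07065, 2023.

I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

H. Jiang. Why learning of large-scale neural networks behaves like convex optimization. arXiv:1903.02140, 2019.

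C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59:85–116, 2022.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, 1963.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? In *ICML*, 2019. arXiv:1812.10004.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3:864–878, 1963.

K. Scaman, C. Malherbe and L. Dos Santos. Convergence rates of non-convex stochastic gradient descent under a generic Łojasiewicz condition and local smoothness. In *ICML*, PMLR 162:19310–19327, 2022.

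G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

D. Terjék and D. González-Sánchez. A framework for overparameterized learning. arXiv:2205.13507, 2022.

X. Wang and Z. Wang. Calculus rules of the generalized concave Kurdyka–Łojasiewicz property. arXiv:2110.03795, 2021.
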